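# An Elementary Proof of Efficient ATE Estimation from Treated and Unlabeled Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato, Kozai, and Inokuchi (2025) study the *average treatment effect* (ATE) when some treated units are labeled and all other units have unknown treatment status. Their main theorem says that, given the censoring propensity score, a cross-fitted estimator is asymptotically normal with the smallest variance available to a regular estimator. We give a short, self-contained proof. One weighting identity yields both the bias of the estimator and the exact change in the ATE under local perturbations. The variance bound then follows from the Cauchy–Schwarz inequality, applied to the difference of two likelihood ratios. We need no characterization of the tangent space, no local asymptotic normality, and no convolution theorem. The argument respects a mixture constraint that the original proof leaves unchecked, and it extends to case-control sampling. We also correct the printed closed form of the variance.

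## 1 Introduction

Treatment records are often one-sided: a record proves that a unit was treated, while its absence proves nothing. The sample then splits into a labeled treated group and an unlabeled mixture, as in positive–unlabeled (PU) learning (Elkan and Noto, 2008). Kato, Kozai, and Inokuchi (2025), henceforth KKI, call ATE estimation from such data *PUATE*.

Their main result concerns the one-sample, or *censoring*, setting and has two parts. No regular estimator has asymptotic variance below a number $V$ (their Theorem 4.2), and a cross-fitted estimator is asymptotically normal with variance $V$ (their Theorem 4.7). For the first part, they differentiate the ATE along general submodels, match the derivative with a six-term score, and invoke the convolution theorem. For the second, they expand the estimation error of that score.

The shortest alternative we know is to rescale the outcome and follow the theory of the ordinary ATE (Hahn, 1998; Chernozhukov et al., 2018; Kennedy, 2022). This reduces the algebra, but the lower bound still rests on the convolution theorem or on the van Trees inequality (Gill and Levit, 1995). It also leaves a step open. The unlabeled outcome distribution must contain a prescribed fraction of the treated one, so the PU model is smaller than the ordinary model and does not automatically inherit its lower bound.

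**Content of this study.** We hold the observation probability fixed, which makes the ATE exactly linear in the data distribution. We then compare two perturbed distributions with each other. Moving some control mass toward the treated distribution keeps both inside the PU model, and this common move cancels in the comparison.

The simplifications are these:

- An exact identity replaces differentiation along general submodels.
- One inequality and a truncation replace the analysis of the tangent space.
- One application of Cauchy–Schwarz, in the manner of Kiefer (1952), replaces the convolution theorem.
- The score reduces to two terms, so the standard cross-fitting argument becomes a single second-moment bound.

The only other tools are Markov's inequality, dominated convergence, and the classical central limit theorem with its characteristic-function proof.

Section 2 gives the model and Section 3 the weighting identity. Section 4 states the main result, which is proved in Appendices B and C. Section 5 and Appendix D treat case-control sampling. Appendix A discusses related work, and Appendix E gives an example that explains the corrections to the original statement.

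## 2 Problem setting

### 2.1 Potential outcomes and parameter of interest

A unit has covariates $X$ with density $\zeta$, and integrable potential outcomes $Y(1)$ and $Y(0)$ with conditional densities $p_1(y\mid x)$ and $p_0(y\mid x)$. Its treatment is $D\in\{0,1\}$ and its outcome is $Y=Y(D)$. The target is $\tau_0=\mathbb E[Y(1)-Y(0)]$.

### 2.2 Censoring setting

We observe $n$ independent copies of $Z=(X,O,Y)\sim P$, where the label $O\in\{0,1\}$ satisfies $O\le D$. Put
$$
\pi(o\mid x)=\mathbb P(O=o\mid X=x),\qquad g(x)=\mathbb P(D=0\mid X=x,O=0).
$$
The function $g$ is KKI's censoring propensity score $g_0(0\mid\cdot)$. As in their theorem, it is known. The following assumptions are in force throughout Sections 3 and 4.

**Assumption 2.1 (Unconfoundedness).** Given $X$, the pair $(Y(1),Y(0))$ is independent of $(O,D)$.

**Assumption 2.2 (Common support).** The functions $\pi$, $g$, and $1-g$ all exceed some constant $c>0$.

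Let $\mathcal P$ be the set of laws of $Z$ that arise in this way with the given $g$. The density of $P$ is $\pi(o\mid x)q_o(x,y)$, where
$$
q_1=\zeta p_1,\qquad q_0=\zeta\{(1-g)p_1+gp_0\}.
$$
In particular,
$$
q_0\ge(1-g)q_1. \tag{1}
$$

Conversely, suppose that probability densities $q_1,q_0$ have the same $x$-marginal, have finite first moments in $y$, and satisfy (1). Then $\pi q_o$ is the density of a law in $\mathcal P$. To see this, give $(X,Y(1))$ the density $q_1$ and $(X,Y(0))$ the density $\{q_0-(1-g)q_1\}/g$. Keep the law of $(O,D)$ given $X$, and take $Y(1)$, $Y(0)$, and $(O,D)$ independent given $X$.

**Notation.** We write $\|\cdot\|$ for the $L^2(P)$ norm and $[u]_M=\max\{-M,\min\{u,M\}\}$ for truncation. Let $\gamma(x,o)$ and $\sigma_o^2(x)$ be the mean and variance of $Y$ given $X=x$ and $O=o$, and let $\varepsilon=Y-\gamma(X,O)$. KKI write $\mu_{\mathrm T,0}$ for $\gamma(\cdot,1)$ and $\nu_0$ for $\gamma(\cdot,0)$.

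## 3 Inverse probability weighting in the censoring setting

Define a weight $w$ and, for any function $f(x,o)$, a contrast $\Delta f$:
$$
w(x,o)=\frac{2o-1}{g(x)\pi(o\mid x)},\qquad \Delta f(x)=\frac{f(x,1)-f(x,0)}{g(x)}.
$$
Summing over the two values of $O$ gives the *weighting identity*
$$
\mathbb E[w(X,O)f(X,O)\mid X]=\Delta f(X). \tag{2}
$$
Since $q_1-q_0=g\zeta(p_1-p_0)$, the contrast $\Delta\gamma(X)$ is the conditional ATE. Therefore
$$
\tau_0=\mathbb E[\Delta\gamma]=\mathbb E[w\gamma]=\mathbb E[wY]. \tag{3}
$$
The same calculation identifies the ATE $\tau(Q)$ under every $Q\in\mathcal P$. All laws that share $\pi$ also share $w$, so among them $\tau(Q)$ is linear in $Q$.

## 4 Semiparametric efficient ATE estimation under the censoring setting

### 4.1 Influence function and efficiency bound

KKI's score is
$$
\begin{aligned}
S={}&\frac{O\varepsilon}{\pi(1\mid X)}-\frac{(1-O)\varepsilon}{g\,\pi(0\mid X)}+\frac{(1-g)O\varepsilon}{g\,\pi(1\mid X)}\\
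&+\gamma(X,1)-\frac{\gamma(X,0)}{g}+\frac{1-g}{g}\gamma(X,1).
\end{aligned}
$$
Because $1+(1-g)/g=1/g$, this is
$$
S=\Delta\gamma+w(Y-\gamma). \tag{4}
$$
The reduction is algebraic, so it also holds with estimates in place of $\gamma$ and $\pi$.

Let $\Psi=S-\tau_0$. KKI define their bound $V^{\mathrm{cens}}$ as $V=\mathbb E[\Psi^2]$. Conditioning on $(X,O)$ gives
$$
V=\mathbb E\left[\frac{\sigma_1^2(X)}{g(X)^2\pi(1\mid X)}+\frac{\sigma_0^2(X)}{g(X)^2\pi(0\mid X)}+\{\Delta\gamma(X)-\tau_0\}^2\right]. \tag{5}
$$
We take $V$ to be finite, as their statement presupposes. Since $|w|\ge1$, this implies $\|\varepsilon\|<\infty$.

Let $H$ be the space of bounded functions $h(Z)$ such that
$$
\mathbb E[h]=0,\qquad \mathbb E[h\mid X,O]=\mathbb E[h\mid X].
$$
For $h\in H$ and small $t>0$, define $P_{th}$ by $\mathrm dP_{th}=(1+th)\,\mathrm dP$. The second condition on $h$ says that this tilt preserves $\pi$. The tilt replaces $q_o$ by $(1+th_o)q_o$, where $h_o(x,y)=h(x,o,y)$, and the two new densities again have the same $x$-marginal.

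Call $h\in H$ *admissible* if $P_{th}\in\mathcal P$ for all small $t>0$. By Section 2.2, this only requires the tilted densities to satisfy (1). Call an estimator $T_n$ *regular* if there is a real random variable $U$ such that, for every admissible $h$,
$$
\sqrt n\,\{T_n-\tau(P_{h/\sqrt n})\}\xrightarrow{\mathrm d}U\quad\text{under sampling from }P_{h/\sqrt n}. \tag{6}
$$
The estimator may use independent randomization.

**Theorem 4.1 (Efficiency bound).** *The limit $U$ of every regular estimator satisfies $\operatorname{Var}(U)\ge V$, where the variance is taken to be infinite if $\mathbb E[U^2]=\infty$.*

Appendix B contains the proof.

**Remark (Scope).** KKI take their notion of regularity from van der Vaart (1998, Section 25.3), where the convergence in (6) is required along one-sided differentiable paths in the model. We require it only along bounded linear paths, so Theorem 4.1 covers all of their estimators. The same is true if one drops (1) and uses two-sided paths with freely varying outcome densities, as their calculation does. Our paths preserve the law of $(O,D)$ given $X$. The bound therefore remains valid when $\pi$ is known, or when labels are selected completely at random.

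### 4.2 Cross-fitted estimator

Split the indices into a fixed number $L\ge2$ of folds $I_1,\dots,I_L$, independently of the data. For each fold $\ell$, fit $\widehat\gamma$ and $\widehat\pi$ on the other folds, and let $\widehat S^{(\ell)}$ be (4) evaluated at these fits. KKI's estimator is
$$
\widehat\tau_n=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\widehat S^{(\ell)}(Z_i).
$$

### 4.3 Asymptotic normality

For a given fold, write
$$
\delta_o=\|\widehat\pi(o\mid X)-\pi(o\mid X)\|,\qquad \eta_o=\|\widehat\gamma(X,o)-\gamma(X,o)\|,
$$
with the fitted functions held fixed inside the norms.

**Assumption 4.2.** For each fold and each $o\in\{0,1\}$:

- (a) $\delta_o=o_p(1)$, $\eta_o=o_p(1)$, and $\delta_o\eta_o=o_p(n^{-1/2})$.
- (b) For some constant $c'>0$, we have $\widehat\pi(o\mid\cdot)\ge c'$ with probability tending to one.

**Theorem 4.3 (Asymptotic normality and efficiency).** *Under Assumption 4.2,*
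$$
\sqrt n(\widehat\tau_n-\tau_0)=\frac1{\sqrt n}\sum_{i=1}^n\Psi(Z_i)+o_p(1)\xrightarrow{\mathrm d}\mathcal N(0,V). \tag{7}
$$
*Moreover, $\widehat\tau_n$ is regular in the sense of (6), so it attains the bound of Theorem 4.1.*

Appendix C contains the proof.

**Remark (Relation to the printed statement).** The estimator and the definition $V=\mathbb E[\Psi^2]$ are KKI's, and Assumption 4.2(a) follows from their rate assumption. Two points in their statement need repair.

1. Condition (b) is not listed there, although the last inequality of their normality proof uses it. The theorem is false if the condition is simply omitted.
2. Their expansion of $\mathbb E[\Psi^2]$ has $\{1-(1-g)/g\}^2$ in place of $g^{-2}$ in the first term of (5). It also has $\pi(1\mid X)$ in place of $\pi(0\mid X)$ in the second.

Appendix E gives counterexamples to the unrepaired statements.

## 5 Semiparametric efficient ATE estimation under the case-control setting

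KKI's second design has two independent i.i.d. samples. Fix $\alpha\in(0,1)$. The treated sample consists of $m=\alpha n$ pairs with density $\zeta_{\mathrm T}p_1$. The unlabeled sample consists of $l=(1-\alpha)n$ pairs with density $\zeta p_{\mathrm U}$, where $p_{\mathrm U}=(1-e)p_1+ep_0$.

The function $e(x)=\mathbb P(D=0\mid X=x)\in(c,1-c)$ is known. We take both covariate densities to be positive and their ratio $r=\zeta/\zeta_{\mathrm T}$ to be bounded. With $\mu(x)=\mathbb E[Y(1)\mid X=x]$, put
$$
\Psi_{\mathrm T}=\frac{r(Y-\mu)}e,\qquad \Psi_{\mathrm U}=\frac{\mu-Y}e-\tau_0,\qquad
V^{\mathrm{cc}}=\frac{\mathbb E_{\mathrm T}[\Psi_{\mathrm T}^2]}{\alpha}+\frac{\mathbb E_{\mathrm U}[\Psi_{\mathrm U}^2]}{1-\alpha}.
$$
Split each sample into $L$ folds whose sizes differ by at most one, cross-fit $\widehat\mu$, and set
$$
\widehat\tau^{\mathrm{cc}}_n=\frac1m\sum_{\text{treated}}\frac{r(X)\{Y-\widehat\mu(X)\}}{e(X)}+\frac1l\sum_{\text{unlabeled}}\frac{\widehat\mu(X)-Y}{e(X)}.
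$$
Regularity is defined as in (6), with one bounded tilt for each sample.

**Theorem 5.1 (Case-control setting).** *Suppose that $V^{\mathrm{cc}}<\infty$.*

- *(a) In the model where $e$ is fixed and $\zeta,\zeta_{\mathrm T},p_1,p_0$ vary, every regular estimator has limit variance at least $V^{\mathrm{cc}}$.*
- *(b) If each fit $\widehat\mu$ is consistent in $L^2(\zeta)$, then $\sqrt n(\widehat\tau_n^{\mathrm{cc}}-\tau_0)\xrightarrow{\mathrm d}\mathcal N(0,V^{\mathrm{cc}})$.*

Appendix D contains the proof. As in KKI, the estimator uses the true $r$, while the bound refers to a model in which $r$ may vary.

**Remark (Signs).** This is KKI's estimator after two sign corrections. Their factor $1-(1-e)/e$ should be $1+(1-e)/e$, and their unlabeled residual should be subtracted. The regression for the unlabeled outcome then cancels. With the printed signs, adding $n^{-1/4}$ to that regression preserves its consistency but moves the estimate by at least $2n^{-1/4}$.

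## 6 Conclusion

Both parts of the PUATE efficiency theorem follow from the weighting identity (2). It makes the ATE linear under perturbations that preserve the observation probability, and it makes the bias of the fitted score a product of two errors. Cauchy–Schwarz turns the first fact into the efficiency bound and the second into the rate condition.

## Appendix A. Related work

### A.1 ATE estimation with missing treatment information

The problem, estimator, and theorem are KKI's. Writing the ATE as a rescaled contrast is familiar from work on misclassified treatments (Lewbel, 2007). Lee and Choi (2026) give such a formula for PU data under weaker causal assumptions. Their efficiency result holds $\mathbb P(D=1\mid X)$ fixed instead of $g$, so it concerns a different model and a different influence function.

Formula (4) is the augmented inverse probability weighting score of Robins, Rotnitzky, and Zhao (1994), with treatment $O$ and outcome $Y/g(X)$. Our decision to freeze $\pi$ comes from their work and from Hahn's (1998) observation that knowing the propensity score does not lower the ATE bound.

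Appendix C is a compressed form of the cross-fitting argument of Chernozhukov et al. (2018) and Kennedy (2022). It uses the representer notation of Chernozhukov, Newey, and Singh (2021) and the mixed bias property studied by Rotnitzky, Smucler, and Robins (2021). We claim no new mechanism for that half of the theorem.

### A.2 Variance lower bounds

Bounding a variance by applying Cauchy–Schwarz to a likelihood ratio goes back to Hammersley (1950) and Chapman and Robbins (1951). Kiefer (1952) used the difference of two alternatives. Asymptotic versions appear in Pfanzagl (2001) and Akahira and Ohyauchi (2007), and Lemma B.1 adapts these ideas to regular estimators.

Gill and Levit (1995) also prove the variance bound for regular estimators without the convolution theorem, using a prior and integration by parts. Takatsu and Kuchibhotla (2024) extend the van Trees approach. Lemma B.1 needs neither device. Moreover, bounds based on one admissible direction at a time can fall short of $V$ in the PU model (Appendix E).

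It is known that the bound over a convex tangent cone is governed by the cone's linear span; see van der Vaart (1998, Theorem 25.20) and the discussion in Rieder (2014). We do not use that result. Our contribution is the explicit pair of admissible directions in Step 2 below, which combines with exact linearity and Kiefer's comparison to give a complete elementary proof.

## Appendix B. Proof of Theorem 4.1

We isolate the Cauchy–Schwarz step so that it can be reused in Appendix D.

**Lemma B.1.** *Let $\mathcal K\ni0$ be a subset of a real inner product space that is closed under multiplication by positive scalars, and let $\psi$ be a vector in that space. For $h\in\mathcal K$ and large $n$, let $Q_{n,h}$ be a probability law with density $\Lambda_{n,h}$ relative to $Q_{n,0}$. Suppose that statistics $U_n$ and a square-integrable $U$ satisfy, for all $h,k\in\mathcal K$:*

- *(i) $\mathbb E_{Q_{n,0}}[\Lambda_{n,h}\Lambda_{n,k}]\to\exp\langle h,k\rangle$;*
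- *(ii) $U_n\xrightarrow{\mathrm d}U+\langle\psi,h\rangle$ under $Q_{n,h}$.*

*Then $\langle\psi,h-k\rangle^2\le\operatorname{Var}(U)\,\|h-k\|^2$ for all $h,k\in\mathcal K$.*

*Proof.* Let $f(u)=[u-\mathbb EU]_M$. Under $Q_{n,0}$, Cauchy–Schwarz gives
$$
\big(\mathbb E[f(U_n)(\Lambda_{n,h}-\Lambda_{n,k})]\big)^2\le\mathbb E[f(U_n)^2]\;\mathbb E[(\Lambda_{n,h}-\Lambda_{n,k})^2].
$$
Let $n\to\infty$. Since $f$ is bounded and continuous and $\mathbb E[f(U)^2]\le\operatorname{Var}(U)$, we obtain
$$
\big(\mathbb E[f(U+\langle\psi,h\rangle)-f(U+\langle\psi,k\rangle)]\big)^2\le\operatorname{Var}(U)\big(e^{\|h\|^2}-2e^{\langle h,k\rangle}+e^{\|k\|^2}\big).
$$
As $M\to\infty$, the left side tends to $\langle\psi,h-k\rangle^2$ by dominated convergence. Now replace $(h,k)$ by $(th,tk)$, divide by $t^2$, and let $t\downarrow0$. ∎

*Proof of Theorem 4.1.* We may assume $\mathbb E[U^2]<\infty$.

**Step 1: the ATE changes linearly.** For $h\in H$, the condition $\mathbb E[h\mid X,O]=\mathbb E[h\mid X]$ and (2) give $\mathbb E[w\gamma h]=\mathbb E[(\Delta\gamma)h]$. Also $\mathbb E[h]=0$. Hence, by (3), for admissible $h$ and small $t>0$,
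$$
\tau(P_{th})-\tau_0=t\,\mathbb E[wYh]=t\,\mathbb E[\Psi h]. \tag{8}
$$

**Step 2: every $h\in H$ is a difference of admissible directions.** Put $B=\sup|h|$ and $K=2B/c$, and define
$$
k(x,o,y)=K(1-o)\left\{\frac{q_1(x,y)}{q_0(x,y)}-1\right\},
$$
with $0/0=1$. By (1), $q_1\le q_0/c$, so $k$ is bounded. Since $q_0$ and $q_1$ have the same $x$-marginal, $\mathbb E[k\mid X,O]=0$. Thus $k\in H$.

Let $u$ be either $h$ or $0$. Tilting by $t(u+k)$ produces
$$
q_1'=(1+tu_1)q_1,\qquad q_0'=(1+tu_0-tK)q_0+tKq_1.
$$
For small $t>0$ the coefficient of $q_0$ is nonnegative, so (1) yields
$$
q_0'-(1-g)q_1'\ \ge\ t\{Kg+(1-g)(u_0-u_1)\}q_1\ \ge\ t(Kc-2B)q_1=0.
$$
Both $h+k$ and $k$ are therefore admissible.

**Step 3: compare the two directions.** For admissible $v$, the likelihood ratio of the sample under $P_{v/\sqrt n}$ is $\Lambda_{n,v}=\prod_{i=1}^n\{1+v(Z_i)/\sqrt n\}$. For admissible $v$ and $v'$, independence gives
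$$
\mathbb E[\Lambda_{n,v}\Lambda_{n,v'}]=\left(1+\frac{\mathbb E[vv']}n\right)^n\longrightarrow\exp\mathbb E[vv']. \tag{9}
$$
This is condition (i) of Lemma B.1 in $L^2(P)$. Equations (6) and (8) give condition (ii), with $U_n=\sqrt n(T_n-\tau_0)$ and $\psi=\Psi$. Applying the lemma to $h+k$ and $k$ gives
$$
(\mathbb E[\Psi h])^2\le\operatorname{Var}(U)\,\|h\|^2\qquad\text{for every }h\in H. \tag{10}
$$

**Step 4: let $h$ approach $\Psi$.** With $\Psi_M=[\Psi]_M$, the function
$$
h^{(M)}=\Psi_M-\mathbb E[\Psi_M\mid X,O]+\mathbb E[\Psi_M\mid X]-\mathbb E[\Psi_M]
$$
belongs to $H$. We have $\mathbb E[\Psi\mid X,O]=\mathbb E[\Psi\mid X]$ and $\mathbb E[\Psi]=0$, so $h^{(M)}\to\Psi$ in $L^2(P)$. In the limit, (10) reads $V^2\le\operatorname{Var}(U)\,V$. This proves the theorem, the case $V=0$ being trivial. ∎

## Appendix C. Proof of Theorem 4.3

**Normality.** Fix a fold $I$, and let $\mathcal F$ be generated by the partition and by everything used to train that fold's fits. We may work on the $\mathcal F$-measurable event where $\widehat\pi\ge c'$ and $\eta_0,\eta_1\le1$, since its probability tends to one. Write $Pf=\int f\,\mathrm dP$ with the fits held fixed, and let $C$ denote constants depending only on $c$ and $c'$.

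Let $\widehat w$ be the weight built from $\widehat\pi$, and put $a=\widehat w-w$ and $b=\widehat\gamma-\gamma$. Then $|\widehat w|\le C$ and $|a|\le C\min\{1,|\widehat\pi-\pi|\}$. By (4), the error in the score is
$$
R=\widehat S-S=\Delta b-\widehat wb+a\varepsilon.
$$
By (2), $P(\Delta b)=P(wb)$, and $P(a\varepsilon)=0$ because $a$ depends only on $(X,O)$. Cauchy–Schwarz therefore gives
$$
|PR|=|P(ab)|\le C(\delta_0\eta_0+\delta_1\eta_1)=o_p(n^{-1/2}).
$$
For every $M>0$,
$$
\|R\|\le C(\eta_0+\eta_1)+CM(\delta_0+\delta_1)+C\,\big\|\varepsilon\,\mathbf 1\{|\varepsilon|>M\}\big\|.
$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\|R\|=o_p(1)$.

Given $\mathcal F$, the observations in $I$ are i.i.d. with law $P$. Hence $A_n=n^{-1/2}\sum_{i\in I}R(Z_i)$ satisfies
$$
\mathbb E[A_n^2\mid\mathcal F]\le\|R\|^2+n(PR)^2=o_p(1).
$$
Markov's inequality gives $\mathbb P(|A_n|>s\mid\mathcal F)=o_p(1)$ for each $s>0$. These conditional probabilities are bounded, so their expectations tend to zero and $A_n=o_p(1)$. Summing over the $L$ folds gives the expansion in (7), and the central limit theorem gives its limit.

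**Regularity.** Let $h$ be admissible. By (9) and Cauchy–Schwarz, every event $E$ satisfies
$$
\mathbb E[\Lambda_{n,h}\mathbf 1_E]\le\exp(\|h\|^2/2)\,\mathbb P(E)^{1/2}.
$$
The remainder in (7) is therefore also $o_p(1)$ under $P_{h/\sqrt n}$. For real $s$,
$$
\mathbb E\Big[\Big(1+\frac h{\sqrt n}\Big)e^{\mathrm is\Psi/\sqrt n}\Big]=1+\frac{\mathrm is\,\mathbb E[\Psi h]-s^2V/2}{n}+o(n^{-1}). \tag{11}
$$
Taking $n$th powers shows that the leading term of (7) tends to $\mathcal N(\mathbb E[\Psi h],V)$ under $P_{h/\sqrt n}$. Subtracting the shift given by (8) proves (6) with $U\sim\mathcal N(0,V)$. ∎

## Appendix D. Proof of Theorem 5.1

**Part (a).** Use bounded pairs $h=(h_{\mathrm T},h_{\mathrm U})$ with $\mathbb E_{\mathrm T}[h_{\mathrm T}\mid X]=0$ and $\mathbb E_{\mathrm U}[h_{\mathrm U}]=0$, and tilt the two laws by $1+th_{\mathrm T}$ and $1+th_{\mathrm U}$. Set
$$
\langle h,k\rangle=\alpha\,\mathbb E_{\mathrm T}[h_{\mathrm T}k_{\mathrm T}]+(1-\alpha)\,\mathbb E_{\mathrm U}[h_{\mathrm U}k_{\mathrm U}],\qquad
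\psi=\Big(\frac{\Psi_{\mathrm T}}\alpha,\frac{\Psi_{\mathrm U}}{1-\alpha}\Big).
$$
Then $\langle\psi,\psi\rangle=V^{\mathrm{cc}}$. The calculation (9), made in each sample, gives condition (i) of Lemma B.1. The tilted ATE is
$$
\mathbb E_{\mathrm U}\left[(1+th_{\mathrm U})\,\frac{\mu+t\,\mathbb E_{\mathrm T}[Yh_{\mathrm T}\mid X]-Y}{e}\right]=\tau_0+t\langle\psi,h\rangle+O(t^2),
$$
so regularity gives condition (ii) for admissible pairs.

Let $B$ bound both components of $h$. Put $K=4B/c$ and $k=(0,K(p_1/p_{\mathrm U}-1))$. For $u\in\{h,0\}$, write $\bar u=\mathbb E_{\mathrm U}[u_{\mathrm U}\mid X]$. The mixture constraint for the tilt $t(u+k)$ is
$$
(1+tu_{\mathrm U}-tK)p_{\mathrm U}+tKp_1\ \ge\ (1-e)(1+t\bar u)(1+tu_{\mathrm T})p_1.
$$
Suppose $t(B+K)\le1$. Since $p_{\mathrm U}\ge(1-e)p_1$, the left side minus the right side is at least
$$
t\{Ke+(1-e)(u_{\mathrm U}-\bar u-u_{\mathrm T}-t\bar uu_{\mathrm T})\}p_1\ \ge\ t(Kc-4B)p_1=0.
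$$
Thus $h+k$ and $k$ are admissible, and Lemma B.1 gives $\langle\psi,h\rangle^2\le\operatorname{Var}(U)\langle h,h\rangle$ whenever the limit $U$ is square integrable. Finally, truncate the components of $\psi$, recenter the first given $X$, and recenter the second unconditionally. The resulting pairs tend to $\psi$, which proves (a).

**Part (b).** Let $J$ and $J'$ be corresponding treated and unlabeled folds, and put $b=(\widehat\mu-\mu)/e$. On these folds, using $\widehat\mu$ in place of $\mu$ changes the estimator by
$$
\frac1l\sum_{J'}b(X)-\frac1m\sum_Jr(X)b(X).
$$
Given the training data, this change has mean $(|J'|/l-|J|/m)\,\mathbb E_{\mathrm U}[b]=o_p(n^{-1})$ and variance $O(n^{-1})\,\mathbb E_{\mathrm U}[b^2]=o_p(n^{-1})$. As in Appendix C, it is $o_p(n^{-1/2})$. With $\mu$ in place of $\widehat\mu$, the estimation error is the sum of the independent sample means of $\Psi_{\mathrm T}$ and $\Psi_{\mathrm U}$. The central limit theorem finishes the proof. ∎

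## Appendix E. An example

Nothing in this appendix is used in the proofs. Let $X$ be uniform on $[0,1]$ and let $\pi=g=1/2$. Independently of $(X,O,D)$, let $Y(1)$ be uniform on $\{|y|<1\}$ and $Y(0)$ uniform on $\{1<|y|<2\}$. Then
$$
\gamma=0,\qquad\tau_0=0,\qquad\Psi=4(2O-1)Y,\qquad\sigma_1^2=\tfrac13,\qquad\sigma_0^2=\tfrac43.
$$

**The variance formula.** Here $\mathbb E[\Psi^2]=40/3$, in agreement with (5). KKI's printed expansion gives $32/3$.

**The lower bound on $\widehat\pi$.** Take $\widehat\gamma=0$. Let $\widehat\pi(1\mid x)=1-\widehat\pi(0\mid x)$ equal $1/n$ for $x\le n^{-1/2}$ and $1/2$ elsewhere. Then $\delta_o\le n^{-1/4}$ and $\eta_o=0$, so all of KKI's rate conditions hold. However, $\widehat\tau_n$ differs by a bounded amount from
$$
2\sum_{i=1}^nO_iY_i\,\mathbf 1\{X_i\le n^{-1/2}\}.
$$
This sum has bounded, centered, independent terms and total variance $2\sqrt n/3$. By Lindeberg's theorem, its absolute value diverges in probability. The estimator is therefore not even consistent.

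**The mixture constraint.** Equality holds in (1) on $\{|y|<1\}$, so every admissible $h$ satisfies $h_0\ge h_1$ almost everywhere on that set. This condition is closed in $L^2(P)$, and both $\Psi$ and $-\Psi$ violate it. Hence the supremum of $(\mathbb E[\Psi h])^2/\|h\|^2$ over nonzero admissible $h$ is strictly less than $V$. This is why Appendix B compares two directions.

**One-sided paths.** If both $h$ and $-h$ are admissible, then $h_0=h_1$ on $\{|y|<1\}$. For such $h$, direct integration gives $\mathbb E[\Psi h]=\mathbb E[\phi h]$, where
$$
\phi=\tfrac43Y\,\mathbf 1\{|Y|<1\}-4Y\,\mathbf 1\{|Y|>1\}.
$$
By (8) and the calculation (11), the sample mean of $\phi$ satisfies (6) in all these two-sided directions, with limit variance $88/9<40/3$. The one-sided directions therefore cannot be dropped from the definition of regularity in Theorem 4.1.
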